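# The p-Centdian Problem with Power Costs: Polynomial on Trees in the Concave Case, W[1]-Hard on Paths Otherwise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tamir, Pérez-Brito, and Moreno-Pérez proved that the continuous p-centdian problem, with separate center and median weights, is polynomially solvable on trees. We determine how far their theorem extends to power costs. Let the median term use the α-th powers of the distances, and let the center term be raised to the power β, where α and β are fixed positive rationals. If both exponents are at most 1, the problem on trees can be solved in polynomial time to any prescribed number of digits. If either exponent exceeds 1, the same task is W[1]-hard with respect to p, even on a path. In particular, the sum of the weighted p-center and p-means objectives on a line is W[1]-hard to minimize, although each objective alone is easy. For paths and exponents in {1, 2}, we give an exact algorithm whose running time is $n^{O(\log p)}$ times a polynomial in the input length. Outside the linear case, its exponent cannot be reduced to $o(\log p)$ unless satisfiability of polynomial-size formulas with ν variables is decidable in $2^{o(\nu)}$ time.

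## 1. INTRODUCTION

The centdian criterion of Halpern [8] evaluates a set of facilities by combining the total service cost with the cost of the worst-served customer. On general networks it inherits the hardness of the median and center problems. On trees both of these are easy, and Tamir, Pérez-Brito, and Moreno-Pérez [14] showed that their combination is easy as well. They fix a bound $r$ on the center term, solve the resulting restricted median problem, and prove that only $O(n^3)$ values of $r$ need to be tried.

The dynamic program behind their method accepts arbitrary nondecreasing transportation costs, but their list of values of $r$ is derived for linear costs. It is therefore natural to ask whether linearity is needed for a polynomial algorithm or only for this particular one. We settle this question for power costs, assuming FPT ≠ W[1].

We use the model of [14]. Let $T$ be a tree with nodes $v_1,\dots,v_n$ and positive rational edge lengths. Let $A(T)$ be the set of all points on its edges, and let $d$ be the induced distance. Node $v_i$ carries two nonnegative rational weights, $u_i$ and $w_i$. For a nonempty finite set $X\subseteq A(T)$, put
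$$C(X)=\max_i u_i\,d(X,v_i),\qquad M_\alpha(X)=\sum_i w_i\,d(X,v_i)^\alpha .$$
Fix positive rationals α and β. The *(α, β) p-centdian problem* is to minimize
$$F(X)=C(X)^\beta+M_\alpha(X)$$
subject to $|X|\le p$. The problem of [14] is the case $\alpha=\beta=1$.

The optimal value $F^*$ may be irrational. We therefore include a rational $\varepsilon>0$ in the input, and say that an algorithm *solves* the problem if it returns $X$ with $F(X)\le F^*+\varepsilon$. All numbers are written in binary, and $|I|$ denotes the input length.

For linear costs, the algorithm of [14] takes $O(pn^6)$ time. Polynomial algorithms on trees were later obtained for related ordered median objectives [9, 10], and approximation on general graphs was studied by Chen [3]. The weighted p-center problem on a tree can be solved in $O(n\log n)$ time [15]. Minimizing $M_2$ on a path is the one-dimensional p-means problem, which is polynomial by dynamic programming; see [6]. We know of no earlier hardness result for the sum of these two objectives on a path or a tree.

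We show that the theorem of [14] lies at the corner of the tractable region.

* If $\alpha\le1$ and $\beta\le1$, the problem is polynomial on trees (Theorem 2.1). This is a short extension of [14].
* If $\max(\alpha,\beta)>1$, it is W[1]-hard with respect to $p$ on paths. A polynomial algorithm would also decide the satisfiability of any Boolean formula $G$ with ν variables in $2^{O(\sqrt\nu)}|G|^{O(1)}$ time (Theorem 4.1). This is our main result.
* If $\alpha,\beta\in\{1,2\}$, the problem on a path can be solved exactly in $n^{O(\log p)}|I|^{O(1)}$ time (Theorem 5.1). Outside the linear case, Theorem 4.1 gives a conditional lower bound of the same order on the exponent.

The closest earlier technique is the recursive construction of parametric shortest path instances with $n^{\Omega(\log n)}$ breakpoints. It is due to Carstensen [2], and was simplified by Mulmuley and Shah [12] and made planar by Gajjar and Radhakrishnan [5]. We borrow their idea of tripling an instance to extract one more digit of a real parameter. A large number of breakpoints does not itself make minimization hard. We must also make the digits encode a search problem, and then realize the construction by customers on a line.

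## 2. SOLVING THE PROBLEM WITH CONCAVE COSTS

Let $R$ consist of 0 and all well-defined nonnegative numbers of the forms
$$u_i\,d(v_i,v_k),\qquad \frac{d(v_i,v_l)}{1/u_i+1/u_l},\qquad \frac{d(v_l,v_k)-d(v_i,v_k)}{1/u_l-1/u_i}.$$
Let $Y(r)$ consist of the nodes and of all points $y$ with $u_i\,d(v_i,y)=r$ for some $u_i>0$. These are essentially the sets of [14]. Their sizes are $O(n^3)$ and $O(n^2)$.

**Theorem 2.1.** *If $\alpha,\beta\le1$, then*
$$F^*=\min_{r\in R}\Big(r^\beta+\min\{M_\alpha(X)\mid X\subseteq Y(r),\ |X|\le p,\ C(X)\le r\}\Big),$$
*and the problem on trees can be solved in polynomial time.*

*Proof.* The right side is clearly at least $F^*$. For the converse, take an optimal solution, assign each node to a nearest facility, and fix an edge containing each facility. Let $x_j$ be the coordinate of facility $j$ on its edge. The distance $d_i$ from $v_i$ to its assigned facility is an affine function of one coordinate $x_j$.

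Consider the polyhedron in $(x_1,\dots,x_p,r)$ defined by the edge bounds, $r\ge0$, and the inequalities $u_id_i\le r$. The function $r^\beta+\sum w_id_i^\alpha$ is concave, and it increases along the only recession direction. Its minimum, which is $F^*$, is thus attained at a vertex.

At this vertex, $p+1$ linearly independent constraints are tight. Every $x_j$ occurs in one of them, so every facility lies in $Y(r)$. If one of them involves no $x_j$, then $r=0$. Otherwise, two of them involve the same $x_j$, and there are three cases:

* An edge bound and a customer give the first form in $R$.
* Two customers on opposite sides of the edge give the second form.
* Two customers on the same side give the third form. Here $v_k$ is the node where their paths to the facility meet, and $u_i\ne u_l$ by independence.

This proves the formula.

Given a tree with $m$ nodes and nondecreasing functions $f_i$, the algorithm of Tamir [13] minimizes $\sum f_i(d(X,v_i))$ over sets of at most $p$ nodes in $O(pm^2)$ operations. For each $r\in R$, apply it to $T$ subdivided at $Y(r)$. New nodes have zero cost. An original node has $f_i(t)=w_it^\alpha$ if $u_it\le r$, and $f_i(t)=\infty$ otherwise. Round these values and $r^\beta$ down to multiples of $\varepsilon/(n+1)$. This preserves monotonicity and changes each objective value by less than ε. ∎

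## 3. THE CHAIN PROBLEM

In this section, we prove the hardness of an auxiliary problem. A *chain function* of length $L$ over $\{0,\dots,S\}$, $S\ge1$, has the form
$$\Phi(z,s)=z^2-z\sum_{t=1}^L\gamma_ts_t+\sum_{t=1}^L\varphi_t(s_t)-\sum_{t=1}^{L-1}b_ts_ts_{t+1},$$
where $z\in\mathbb R$ and $s\in\{0,\dots,S\}^L$. Its data are rationals $\gamma_t$, rationals $b_t\ge0$, and explicitly listed rational tables $\varphi_t$. We denote its minimum by $\Phi^*$. In Section 4, $z$ will represent the center value, and each $s_t$ will represent the position of a pair of facilities.

### 3.1. Boards

A *board* with parameters $k,N$ is an array with columns $1,\dots,m$ and rows $0,\dots,h-1$. Each cell carries a product set $U_1\times\dots\times U_k$, where the sets $U_i\subseteq\{0,\dots,N-1\}$ are given by characteristic vectors. The cell is *open* for $a=(a_1,\dots,a_k)$ if $a$ belongs to its product set.

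A *route* for $a$ selects an open cell $(j,h_j)$ in each column $j$. Its *energy* is $\sum_{j<m}(h_{j+1}-h_j)^2$. Given an integer $0\le K\le mh^2$, the *board problem* asks whether some $a$ has a route of energy at most $K$.

A *choice formula* is built by binary AND and OR gates from leaves of the form $[a_i\in U]$.

**Lemma 3.1.** *Each of the following reduces in polynomial time to the board problem with parameters $k,N$:*

*(a) deciding whether a graph on $N$ vertices has a $k$-clique, using $m=\binom k2$ columns;*

*(b) deciding whether a choice formula is satisfied by some $a\in\{0,\dots,N-1\}^k$.*

*Proof.* (a) Use a column for each pair $i<i'$ and a row for each ordered pair $(v,v')$ of adjacent vertices. Their cell requires $a_i=v$ and $a_{i'}=v'$. Take $K=mh^2$, so that the energy is unrestricted.

(b) We use the classical representation of a formula by a series-parallel network. A *crossing* of a rectangle of cells is a route through its columns with $h_j\equiv j\pmod2$ and $|h_{j+1}-h_j|=1$ throughout.

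Let $G$ have $q$ leaves. We claim that any rectangle with $h\ge3q-1$ rows and at least $(2q-1)h$ columns can be labeled so that it has a crossing for $a$ exactly when $G(a)$ is true. If $G$ is a leaf, give every cell the condition of that leaf. Otherwise, let $G_1$ and $G_2$ be the two subformulas, with $q_1$ and $q_2$ leaves.

If $G=G_1\vee G_2$, use the first $3q_1-1$ rows for $G_1$, close the next row, and use the remaining rows for $G_2$. No crossing can pass the closed row.

If $G=G_1\wedge G_2$, use the first $(2q_1-1)h$ columns for $G_1$, open all cells in the next $h$ columns, and use the remaining columns for $G_2$. A crossing of the rectangle crosses both parts. Conversely, crossings of the two parts can be joined through the open columns, since $h+1$ steps are available and the parities agree.

This proves the claim. Finally, close every cell whose row and column have different parities. Every step of a route now contributes at least 1 to the energy. The routes of energy at most $K=m-1$ are therefore exactly the crossings. ∎

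A related use of $k$ selector variables attached to an acyclic structure appears in [1].

### 3.2. Tripling a Chain

The next operation introduces an integer $a$ that is visible everywhere along a chain.

**Lemma 3.2.** *Given a chain function Φ of length $L$ and an integer $K\ge0$, one can construct an integer $E$ and a chain function $\Phi'$ over the same set, with variables $x_1,y_1,x_1',\dots,x_L,y_L,x_L'$ in this order, such that:*

*(a) if $y_t-x_t=y_t-x_t'=a$ for one integer $a$ and all $t$, then $\Phi'=\Phi(z-Ea,x)$;*

*(b) for every other assignment, $\Phi'\ge K+1$ for all $z$.*

*Moreover, if $\Lambda\ge2$ bounds $L$, $S$, $K$, the absolute values of the data of Φ, and a common denominator of these data, then $\Lambda^{O(1)}$ is such a bound for $\Phi'$.*

*Proof.* Let
$$\Gamma=\Big\lceil K+1+S\sum|\gamma_t|+\sum\max|\varphi_t|+S^2\sum b_t\Big\rceil,\qquad E=8L\Gamma .$$
Write $z_t=z-E(y_t-x_t)$ and $z_t'=z-E(y_t-x_t')$, and define
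$$\Phi'=\frac1{2L}\sum_t(z_t^2+z_t'^2)-\sum_t\gamma_tx_tz_t+\sum_t\varphi_t(x_t)-\sum_{t<L}b_tx_t'x_{t+1}.$$

The coefficient of $z^2$ is 1, and the coefficient of $z$ is linear in the integer variables. The only products of distinct integer variables are $x_ty_t$, $y_tx_t'$, and $x_t'x_{t+1}$. Their coefficients are $-E(E/L-\gamma_t)$, $-E^2/L$, and $-b_t$, which are all nonpositive. Hence $\Phi'$ is a chain function. Statement (a) and the size bound follow directly from its definition.

In case (b), two of the numbers $z_t,z_t'$ differ by at least $E$. Their largest absolute value Δ is therefore at least $4L\Gamma$, and
$$\Phi'\ge\frac{\Delta^2}{2L}-\Gamma\Delta-\Gamma\ge\Gamma(\Delta-1)\ge K+1.\qquad∎$$

**Theorem 3.3.** *From an instance of the board problem one can construct a chain function of length $3^k(m+1)$ such that $\Phi^*\le K$ if the answer is yes, and $\Phi^*\ge K+1$ otherwise. The time required is $2^{O(k)}$ times a polynomial in the size of the board.*

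*Proof.* Put $S=N(h+k)$. Start with the chain function
$$\Phi_0(z,\sigma)=z^2+N^{-2}\sum_{j=1}^{m-1}(\sigma_{j+1}-\sigma_j)^2$$
in the variables $\sigma_0,\sigma_1,\dots,\sigma_m$. Apply Lemma 3.2 $k$ times, obtaining integers $E_1,\dots,E_k$ and a chain function $\Phi_k$. Each application multiplies the bound on the bit lengths by a constant, which gives the stated time.

Index the variables of $\Phi_k$ as $s_{j,\tau}$, where $\tau\in\{0,1,2\}^k$ and $\tau_i$ is the position within the triple created in round $i$. Write $\sigma_j=s_{j,(0,\dots,0)}$. Call an assignment *regular* if there are integers $a_1,\dots,a_k$ with
$$s_{j,\tau}=\sigma_j+\sum_{i:\tau_i=1}a_i\qquad\text{for all }j,\tau .$$
By induction, $\Phi_k=\Phi_0(z-\sum E_ia_i,\sigma)$ on regular assignments, and $\Phi_k\ge K+1$ on all others. In particular, $\Phi_k\ge0$.

Let $s_j^i$ be the variable $s_{j,\tau}$ for which τ is the $i$th unit vector. In a regular assignment it equals $\sigma_j+a_i$. We obtain Φ by adding a penalty of $K+1$ for violating each of the following conditions:

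1. $\sigma_0=0$, and $s_0^i<N$ for each $i$.
2. For $j\ge1$, $\sigma_j=Ng$ for some row $g$.
3. For $j\ge1$ and each $i$, $s_j^i=Ng+c$ for some row $g$ and some $c$ in the set $U_i$ of cell $(j,g)$.

Each requirement concerns a single variable, so the penalties change only the tables.

Suppose that $\Phi(z,s)<K+1$. Then $s$ is regular and pays no penalty. By condition 1, $0\le a_i<N$. By condition 2, $\sigma_j=Nh_j$ for some row $h_j$. By condition 3 and uniqueness of division with remainder, $(j,h_j)$ is open for $a$. The energy of this route is an integer smaller than $K+1$.

Conversely, a route for $a$ defines a regular assignment with $\sigma_0=0$ and $\sigma_j=Nh_j$. Its values lie in $\{0,\dots,S\}$, and it pays no penalty. At $z=\sum E_ia_i$, the value of Φ is the energy of the route. ∎

## 4. HARDNESS OF THE PROBLEM ON A PATH

We use two standard facts [4]. The $k$-clique problem is W[1]-complete. Deciding whether a Boolean formula has a satisfying assignment with exactly $k$ true variables is complete for W[SAT], a class containing every W[t].

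**Theorem 4.1.** *Fix positive rationals α, β with $\max(\alpha,\beta)>1$, and consider algorithms that solve the (α, β) p-centdian problem on paths.*

*(a) The problem is W[1]-hard with respect to $p$. Thus, a running time of $f(p)|I|^{O(1)}$, with $f$ computable, implies FPT = W[1].*

*(b) A polynomial running time implies FPT = W[SAT]. It also implies that satisfiability of a formula $G$ with ν variables is decidable in $2^{O(\sqrt\nu)}|G|^{O(1)}$ time.*

*(c) A running time of $n^{o(\log p)}|I|^{O(1)}$ implies that, for every fixed $c$, satisfiability of formulas with ν variables and size $\nu^c$ is decidable in $2^{o(\nu)}$ time.*

The main step is to show that every chain function can be realized on a path.

**Theorem 4.2.** *Let $\max(\alpha,\beta)>1$. Given a chain function Φ of length $L$ over $\{0,\dots,S\}$, one can construct in polynomial time a path instance with $p=2L+1$ and $O(LS^2)$ nodes, and rationals $F_0$ and $\varepsilon_0>0$, such that*
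$$|F^*-F_0-\varepsilon_0\Phi^*|\le\varepsilon_0/5 .$$

Throughout this section, $B$ denotes 2 raised to the denominator of α. Thus $B\ge2$, and $B^\alpha$ is an integer.

### 4.1. An Instance with Two Nodes

The assumption on the exponents is used only in the following lemma, which supplies the term $z^2$.

**Lemma 4.3.** *There are rationals $\ell>1$ and $\omega>0$ such that*
$$H(r)=r^\beta+\omega\max(\ell-r,0)^\alpha$$
*has its unique minimum over $[0,\infty)$ at $r=1$. Moreover, $H(1)$ and $A=H''(1)/2$ are rational, and $A>0$.*

*Proof.* Let λ be an integer power of $B$, and put $\ell=1+\lambda$ and $\omega=\beta/(\alpha\lambda^{\alpha-1})$. Then
$$H(1)=1+\frac{\beta\lambda}{\alpha},\qquad H'(1)=0,\qquad H''(1)=\beta\Big(\beta-1+\frac{\alpha-1}{\lambda}\Big).$$
The function $H$ increases beyond ℓ. On $(0,\ell)$, its derivative has the sign of
$$\chi(r)=(\beta-1)\ln r-(\alpha-1)\ln\frac{\ell-r}{\lambda},$$
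where $\chi(1)=0$ and $\chi'(1)=H''(1)/\beta$.

If $\alpha,\beta\ge1$, take $\lambda=1$. Then $\chi'>0$, and the claim follows.

If $\alpha<1<\beta$, take λ so large that $H''(1)>0$ and $H(\ell)=(1+\lambda)^\beta>H(1)$. Here χ is concave. Hence $H$ decreases on $[0,1]$, and on $[1,\ell]$ it first increases and then decreases to $H(\ell)$.

If $\beta<1<\alpha$, take λ so small that $H''(1)>0$ and $H(0)\ge\omega>H(1)$. Here χ is convex. Hence $H$ increases on $[1,\ell]$, and on $[0,1]$ it first increases from $H(0)$ and then decreases. ∎

Fix an integer $\bar r$ with $\bar r^\beta\ge H(1)+2$. By Lemma 4.3 and compactness, there is a constant $\kappa>0$ such that
$$H(r)\ge H(1)+\kappa(r-1)^2\qquad(0\le r\le\bar r).\tag{1}$$

### 4.2. The Construction

Let $\gamma=1+\max|\gamma_t|$, and put
$$\eta=\frac1{2L},\qquad \zeta=\frac{\alpha\eta}{A\gamma},\qquad \mu=A\zeta^2,\qquad D=(\bar r+4)S,$$
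$$c_t=\frac{\gamma_t}{2\gamma},\qquad \theta_t=\frac{2\mu b_t}{\alpha B^{\alpha-1}(1+c_t)(1-c_{t+1})}.$$
Then $|c_t|\le1/2$, $2\alpha\eta c_t=A\zeta\gamma_t$, and $\theta_t\ge0$. Define
$$P_t(s)=-D+(1-c_t)s,\qquad Q_t(s)=D+(1+c_t)s .$$

The construction also uses a small number $\delta>0$ and tables $\psi_t$ on $\{0,\dots,S\}$. The tables are defined by (5) below and do not depend on δ. We set $\psi_t(S+1)=0$.

We place the nodes on the real line and join consecutive nodes by edges. There is a node at 0 with weights $(u,w)=(1,0)$ and a node at ℓ with weights $(0,\omega)$.

For $t=1,\dots,L$, *unit* $t$ has origin $g_t=2\ell+\bar r+2Bt$. The point $g_t+\delta\xi$ has *local coordinate* ξ. A *guard* for a local interval $[P,Q]$ of half-length ρ is a node at the midpoint of the interval, with $u=1/(\delta\rho)$ and $w=0$. Its $u$-weighted distance to $X$ is at most $r$ exactly when $X$ meets its *$r$-interval*
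$$[\,P-(r-1)\rho,\ Q+(r-1)\rho\,].$$
A point in this interval is said to *cover* the guard.

Unit $t$ contains the following nodes.

* Two *windows*. These are guards for $[P_t(0)-\frac14,\,P_t(S)+\frac14]$ and $[Q_t(0)-\frac14,\,Q_t(S)+\frac14]$.
* *Rungs* $s=0,\dots,S+1$. Rung $s$ is a guard for $[P_t(s)+\delta\psi_t(s),\,Q_t(s-1)]$. We denote its half-length by $\rho_t(s)$.
* Two *anchors* with $u=0$. One is at $g_t-1$ and has $w=\eta(1+c_t)$. The other is at $g_t+1$ and has $w=\eta(1-c_t)$.

Between units $t$ and $t+1$ we place *links*. Let $0=y_0<y_1<\dots<y_m=Y_t$ be the distinct values of $(Q_t(s)+P_{t+1}(s'))/2$ for $0\le s,s'\le S$. For $j=1,\dots,m$, there is a link at
$$g_t+B+\delta\,\frac{y_{j-1}+y_j}2,\qquad\text{with } u=0,\quad w=\delta\theta_t(y_j-y_{j-1}).$$

Informally, the windows force two facilities into each unit, and the anchors pull them apart. The rungs stop them near $P_t(s_t)$ and $Q_t(s_t)$ for a common integer $s_t$. The lengths of the rungs vary with $s$, which produces the term $zs_t$. The links produce the term $s_ts_{t+1}$.

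Let $\Lambda\ge2$ be the least integer bounding $L$, $S$, and the absolute values of the data of Φ. The notation $O^*(\cdot)$ hides a factor of at most $\Lambda^c$, where $c$ depends only on α and β, and not on the choice of δ. The parameters displayed above, their combinations $1/\eta$ and $1/\mu$, and the entries of $\psi_t$ are all $O^*(1)$.

We take $\delta=\Lambda^{-c'}$ for a sufficiently large integer constant $c'$. Rung $s$ then lies at local coordinate $s-(1+c_t)/2+O^*(\delta)$, and all nodes are distinct. All lengths and weights are rationals of polynomial bit length.

### 4.3. The Structure of Optimal Solutions

Let $|r-1|\le\delta^{1/3}$ and $s\in\{0,\dots,S\}^L$. Define $X(r,s)$ to consist of the point $r$ and, in each unit $t$, the two points with local coordinates
$$\xi_t=P_t(s_t)+\delta\psi_t(s_t)-(r-1)\rho_t(s_t),\qquad \xi_t'=Q_t(s_t)+(r-1)\rho_t(s_t+1).$$
These are the left end of the $r$-interval of rung $s_t$ and the right end of the $r$-interval of rung $s_t+1$. Let $W(r,s)$ be the contribution of the anchors and links to $M_\alpha(X(r,s))$.

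**Lemma 4.4.** *We have $F(X(r,s))=H(r)+W(r,s)$, and one of the sets $X(r,s)$ is optimal.*

*Proof.* Suppose that $|r-1|\le\delta^{1/3}$. In local coordinates, each endpoint of each $r$-interval is within $O^*(\delta^{1/3})<1/10$ of its value for $r=1$ and $\psi=0$. The sequences $P_t$ and $Q_t$ increase in steps of at least $1/2$. Hence the left endpoints of the rungs are negative and increasing, and their right endpoints are positive and increasing.

It follows that $\xi_t$ covers the left window and rungs $0,\dots,s_t$, while $\xi_t'$ covers the right window and the other rungs. The node at 0 is at distance $r$ from $X(r,s)$, and the node at ℓ is at distance $\ell-r$. This proves the first assertion.

The anchors have total weight 1, and the links have total weight $O^*(\delta)$. Thus
$$F^*\le F(X(1,s))=H(1)+1+O^*(\delta).\tag{2}$$

Now let $X$ be optimal, and put $r=C(X)$. By (2), $r\le\bar r$. The $r$-intervals of the windows lie within $(\bar r+1)S$ of the local coordinates $\pm D$. These $2L$ intervals and $[0,r]$ are therefore pairwise disjoint. Each must meet $X$, so each contains exactly one point of $X$, and $X$ has no other points.

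The node at ℓ is consequently at distance at least $\max(\ell-r,0)$ from $X$, and each anchor is at distance $1+O^*(\delta)$. So $F(X)\ge H(r)+1-O^*(\delta)$. By (1) and (2), $(r-1)^2=O^*(\delta)$, and hence $|r-1|\le\delta^{1/3}$.

Since $\frac14+\frac2{10}<\frac12$, the left point of unit $t$ cannot cover rung $S+1$, and the right point cannot cover rung 0. Points outside the unit cover none of its rungs. Let $s_t$ be the last rung covered by the left point. Then $0\le s_t\le S$, and the right point covers rung $s_t+1$. Therefore, the left point has local coordinate at least $\xi_t$, and the right point has local coordinate at most $\xi_t'$.

In both $X$ and $X(r,s)$, each anchor is served by the point on its own side of its unit. Each link is served by the right point of the preceding unit or the left point of the following unit. None of these distances increases when $X$ is replaced by $X(r,s)$. Hence $F(X)\ge H(r)+W(r,s)$. ∎

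### 4.4. Evaluation of the Objective

*Proof of Theorem 4.2.* Write $x=r-1$, where $|x|\le\delta^{1/3}$. We expand $W(r,s)$ up to an error of $O^*(\delta^3+\delta^2|x|)$.

Consider first the anchors of one unit, and omit the index $t$. Their cost is
$$\eta(1+c)(1+\delta\xi)^\alpha+\eta(1-c)(1-\delta\xi')^\alpha .$$
We have $\rho(s)=D+cs-(1+c)/2+O^*(\delta)$ and $(1+c)P(s)-(1-c)Q(s)=-2D$. Therefore,
$$(1+c)\xi-(1-c)\xi'=-2D+\delta(1+c)\psi(s)-x(2cs+2D-1-c^2)+O^*(\delta|x|).$$
By Taylor's theorem, the cost of the two anchors is, up to the stated error,
$$\begin{aligned}&2\eta-2\alpha\eta D\delta-\alpha\eta\,\delta x\,(2cs+2D-1-c^2)\\&\quad+\alpha\eta\,\delta^2\Big[(1+c)\psi(s)+\frac{\alpha-1}2\big((1+c)P(s)^2+(1-c)Q(s)^2\big)\Big].\end{aligned}\tag{3}$$

Next consider the links between units $t$ and $t+1$. Put $Q=Q_t(s_t)$, $P=P_{t+1}(s_{t+1})$, $y=(P+Q)/2$, and $\bar y_j=(y_{j-1}+y_j)/2$. The distance from link $j$ to $X(r,s)$ is
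$$B+\delta\min(\bar y_j-\xi_t',\ \xi_{t+1}-\bar y_j)=B+\delta\Big(\frac{P-Q}2-|\bar y_j-y|\Big)+O^*(\delta^2+\delta|x|).$$
Since $y$ is one of the $y_j$, the function $|v-y|$ is affine in $v$ on each interval $[y_{j-1},y_j]$. The midpoint rule is thus exact:
$$\sum_j(y_j-y_{j-1})|\bar y_j-y|=\int_0^{Y_t}|v-y|\,dv=y^2-Y_ty+\frac{Y_t^2}2 .$$
Up to the stated error, the links cost
$$\delta\theta_tY_tB^\alpha+\delta^2\alpha B^{\alpha-1}\theta_t\Big[\frac{Y_t(P-Q)}2-y^2+Y_ty-\frac{Y_t^2}2\Big].$$
Here $y=\big((1+c_t)s_t+(1-c_{t+1})s_{t+1}\big)/2$. The only term involving both $s_t$ and $s_{t+1}$ comes from $-y^2$. By the choice of $\theta_t$, it equals $-\delta^2\mu b_ts_ts_{t+1}$.

Put $e=\alpha\eta\sum_t(2D-1-c_t^2)$. Adding (3) and the link costs over all $t$ gives
$$\begin{aligned}W(r,s)={}&W_0-\delta x\Big(e+A\zeta\sum_t\gamma_ts_t\Big)+\delta^2\sum_t\big(\alpha\eta(1+c_t)\psi_t(s_t)+\pi_t(s_t)\big)\\&-\delta^2\mu\sum_{t<L}b_ts_ts_{t+1}+O^*(\delta^3+\delta^2|x|).\end{aligned}\tag{4}$$
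The rational $W_0$ is independent of $r$ and $s$. The tables $\pi_t$ collect the remaining terms of order $\delta^2$, each of which involves at most one variable. They are rational, of size $O^*(1)$, and independent of δ and ψ. We may therefore define $\psi_t$ by
$$\alpha\eta(1+c_t)\psi_t(s)=\mu\varphi_t(s)-\pi_t(s)+\tfrac12e\zeta\gamma_ts .\tag{5}$$

Now use $H(r)=H(1)+Ax^2+O(|x|^3)$, and substitute $x=\delta(\zeta z+e/(2A))$. Then
$$Ax^2-\delta xe=\delta^2\Big(\mu z^2-\frac{e^2}{4A}\Big),\qquad \delta xA\zeta=\delta^2\Big(\mu z+\frac{e\zeta}2\Big).$$
With $F_0=H(1)+W_0-\delta^2e^2/(4A)$, equations (4) and (5) yield
$$F(X(r,s))=F_0+\mu\delta^2\,\Phi(z,s)+O^*(\delta^3+|x|^3).\tag{6}$$

A minimizer of Φ has $z=\frac12\sum\gamma_ts_t=O^*(1)$, which corresponds to $x=O^*(\delta)$. By (6), $F^*\le F_0+\mu\delta^2\Phi^*+O^*(\delta^3)$.

Conversely, let $X(r,s)$ be optimal, as provided by Lemma 4.4. Comparing it with $X(1,s)$ and using (1) and (4), we obtain
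$$\kappa x^2\le W(1,s)-W(r,s)=O^*(\delta|x|+\delta^3).$$
Thus $x=O^*(\delta)$, and (6) gives $F^*\ge F_0+\mu\delta^2\Phi^*-O^*(\delta^3)$.

Put $\varepsilon_0=\mu\delta^2$. Since $1/\mu=O^*(1)$, both errors are at most $\varepsilon_0/5$ when $c'$ is large enough. ∎

*Proof of Theorem 4.1.* Theorems 3.3 and 4.2 transform a board into a path instance with $p=2\cdot3^k(m+1)+1$, in time $2^{O(k)}$ times a polynomial. Solve this instance with $\varepsilon=\varepsilon_0/5$. If the answer for the board is yes, the returned set has value at most $F_0+\varepsilon_0(K+\frac25)$. Otherwise, its value is at least $F_0+\varepsilon_0(K+\frac45)$. Evaluating it to polynomially many digits distinguishes the two cases.

(a) For the boards of Lemma 3.1(a), $p$ depends only on $k$.

(b) Let $G$ be a formula with variables $0,\dots,N-1$, with negations pushed to the leaves. Replace a positive occurrence of variable $v$ by $\bigvee_i[a_i=v]$, and a negative occurrence by $\bigwedge_i[a_i\ne v]$. Add the conjuncts $[a_i\ne v]\vee[a_{i'}\ne v]$ for all $i<i'$ and all $v$. The resulting choice formula is satisfiable exactly when $G$ has a satisfying assignment with $k$ true variables. By Lemma 3.1(b), a polynomial centdian algorithm decides this in $2^{O(k)}|G|^{O(1)}$ time.

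For ordinary satisfiability with ν variables, let $k=\lceil\sqrt\nu\rceil$ and $N=2^k$. Divide the variables into $k$ blocks of size at most $k$, and let $a_i$ encode the assignment to block $i$. Each literal is then a leaf $[a_i\in U]$. The path instance is constructed in $2^{O(\sqrt\nu)}|G|^{O(1)}$ time.

(c) If $|G|\le\nu^c$, then $n$, $p$, and $|I|$ in the last instance are all $2^{O(\sqrt\nu)}$, and $p\ge3^k$. Hence $n^{o(\log p)}|I|^{O(1)}=2^{o(\nu)}$. ∎

## 5. AN EXACT ALGORITHM FOR LINEAR AND QUADRATIC COSTS ON A PATH

We now match the exponent in Theorem 4.1(c) when $\alpha,\beta\in\{1,2\}$. The algorithm combines Gusfield's halving argument for parametric shortest paths [7] (see also [5]) with Megiddo's parametric search [11]. The comparisons with the unknown optimal parameter are guessed. We assume $2\le p\le n$; the case $p=1$ is covered by the last step of the proof.

**Theorem 5.1.** *Let $\alpha,\beta\in\{1,2\}$. There is a polynomial procedure that takes a path instance and a string of $O(\log n\log p)$ bits, and returns an exactly optimal solution for at least one string. Hence the problem on paths can be solved exactly in $n^{O(\log p)}|I|^{O(1)}$ time and polynomial space.*

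*Proof.* Identify the nodes with reals $v_1<\dots<v_n$. For $0\le i\le j\le n$, let $m_q(i,j;r)$ be the least median cost of serving $v_{i+1},\dots,v_j$ by at most $q$ points, subject to all their $u$-weighted distances being at most $r$. This value is 0 if $i=j$, and ∞ if the constraints are infeasible. Facilities serve consecutive blocks of nodes, so for $q\ge2$,
$$m_q(i,j;r)=\min_{i\le l\le j}\big\{m_{\lfloor q/2\rfloor}(i,l;r)+m_{\lceil q/2\rceil}(l,j;r)\big\}.\tag{7}$$
Only $O(\log p)$ values of $q$ are needed to reach $q=p$.

For $q=1$, the feasible locations form the interval from $\max(v_l-r/u_l)$ to $\min(v_l+r/u_l)$, taken over the nodes of the block with $u_l>0$. A best location is the projection onto this interval of a fixed unconstrained minimizer, namely a weighted median or mean. Thus $m_1(i,j;\cdot)$ has polynomially many pieces, with rational breakpoints. Each piece is ∞ or a rational polynomial of degree at most 2.

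Let $r^*$ be the center value of an optimal solution, so that $F^*=(r^*)^\beta+m_p(0,n;r^*)$. The procedure maintains a point or open interval $J$, which contains $r^*$ if the string is correct. On $J$, every function computed so far is ∞ or a single polynomial. With each polynomial we store a partition into blocks that attains it.

Initially, sort the breakpoints of all the functions $m_1$. Use $O(\log n)$ bits to select a breakpoint or a gap as $J$.

Then process the required values of $q$ in increasing order. For each $(i,j)$, compute the roots of the nonzero differences between the finite candidates in (7). There are $O(n^4)$ roots altogether, and they divide $J$ into points and open intervals. Use $O(\log n)$ further bits to select one of these as the new $J$. The order of the candidates is constant there, so all the minima in (7) can be determined.

Every polynomial is a sum of at most $p$ initial pieces. Hence all endpoints are algebraic numbers of degree at most 2 and polynomial bit length, and the procedure takes polynomial time.

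For a correct string, we end with a partition into at most $p$ blocks that attains $m_p(0,n;r^*)$. Minimize $r^\beta$ plus the sum of the functions $m_1$ of these blocks over all $r\ge0$. This function has polynomially many pieces of degree at most 2, so the minimization is exact and polynomial. Its minimum is at most $F^*$, so the corresponding locations are optimal. ∎

## 6. FINAL REMARKS

For $\alpha,\beta\in\{1,2\}$, not both 1, our results place the problem on a path between two satisfiability problems. A polynomial algorithm for it would decide satisfiability of *formulas* with ν variables in $2^{O(\sqrt\nu)}$ times polynomial time. Conversely, the same bound for *circuits* would give a polynomial algorithm for it. Indeed, the procedure of Theorem 5.1, followed by a comparison of the objective with a threshold, is a polynomial-size circuit with $O(\log^2n)$ inputs. Binary search on the threshold, followed by fixing the inputs one at a time, then solves the problem.

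Tamir, Pérez-Brito, and Moreno-Pérez [14] asked whether the optimal value, as a function of the bound $r$, has enough structure to shorten the search over $r$. For the three nonlinear cases above, recursion (7) evaluates this function at any rational $r$ in polynomial time. The hardness therefore lies entirely in choosing this one number. It also depends on continuous location. If facilities must be placed at nodes, then $C(X)$ takes $O(n^2)$ values, and the algorithm of [13] solves the problem on trees in polynomial time for all α and β.

Our reduction uses independent weights $u_i$ and $w_i$, numbers with many digits, and a very small ε. It does not exclude approximation within a fixed relative error, and it does not settle the case $u_i=1$ for all $i$. We also leave open whether Theorem 5.1 extends to quadratic transportation costs on general trees.
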